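# How to Bound the Minimax Expected Kullback-Leibler Distance by a Telescoping Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of an unknown distribution on $m$ letters from $n$ samples under Kullback-Leibler loss. The main theorem of Braess, Forster, Sauer, and Simon bounds the Bayes error for the uniform prior, and hence the cost of every rule, from below for all $m$ and $n$. First, we give a short, self-contained proof of a slightly stronger bound. Once the sample is fixed, the estimate for each letter is a telescoping sum, so that no binomial summation identities and no expansion of the harmonic numbers are needed. Second, we determine the error of the bound up to a constant factor. For fixed $m$ it has order $1/n^2$, which rules out the conjectured accuracy $\ln(n)/n^4$.

## 1 Introduction

A word of length $n$ is drawn letter by letter from an unknown distribution on $m$ letters, and a *rule* turns the word into an estimate of that distribution. The *cost* of the rule is the expected Kullback-Leibler divergence between the distribution and the estimate, in the worst case over the distribution. In coding terms, it is the excess code length that we must expect to pay for the next letter.

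Lower bounds on the cost come from averaging over a prior. Cover [5] identified Laplace's add-one rule as the Bayes rule for the uniform prior. Krichevskiy [9] showed that no rule beats $(m-1)/(2n)$ asymptotically, and Braess and Sauer [2] later attained this value. A bound for all $m$ and $n$ is due to Braess, Forster, Sauer, and Simon. Put $N=n+m$, let $h_j=\sum_{l=1}^j 1/l$ with $h_0=0$, and define

$$
L_{m,n}=\frac{m-1}{2N}+\frac1{12N^2}-\frac{m(m-1)}{12N(n+1)}\,(h_{N-1}-h_{m-2})\ . \tag{1}
$$

Theorem 3 of [1] states that the Bayes error for the uniform prior exceeds $L_{m,n}-1/(120N^4)$. We prove that it exceeds $L_{m,n}$.

The only earlier proof of that theorem known to us is the one in [1]. It writes the Bayes error as a difference of two average entropies and treats them separately. The continuous average is integrated exactly. The discrete average is split into six sums, which are handled with Euler's expansion of $h_j$ and five binomial identities, two of them deferred to a full version. At the end, the large terms cancel. We subtract *before* averaging over the sample. The cancellation then happens letter by letter, and only one average remains, that of a reciprocal count.

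The closest related work is the following.

1. Posterior means of entropies and divergences under Dirichlet priors are known in closed form; see Wolpert and Wolf [14], Hutter [6], and Montúfar and Rauh [10]. Formula (6) below, which we prove, is a case of this. The idea of obtaining it by differentiating a moment is taken from [14, 6].
2. Paninski [12] used Dirichlet averages of the divergence as lower bounds on the cost. Kandemir and Çelikok [8] estimate the same conditional expectation as we do. Using digamma inequalities, they obtain the lower bound $m/(3N)-1/(2N)$, which loses the leading constant in (1).
3. Inequality (7) is the end-corrected trapezoidal rule for $1/t$. Telescoping such a one-step inequality is a classical device, used for instance in Robbins's treatment of Stirling's formula [13].

The tools are thus standard. Our contribution is the short route from them to (1), together with the analysis of the remainder.

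*Structure of the paper:* Section 2 fixes the notation and records two elementary facts. For completeness, section 3 derives from one of them the cost of the add-one rule, by a known argument. Section 4 proves the lower bound and depends only on section 2. Section 5 determines how much the bound loses.

*A remark on the class of rules:* As in [1], our rules see only the letter frequencies. The posterior given the whole word depends only on these frequencies, so the proof also covers rules that see the order of the letters.

## 2 Notations and Two Elementary Facts

Let $m\ge2$, $n\ge0$, and $N=n+m$. We write $\mathcal X_m$ for the simplex of probability vectors in $\mathbb R^m$ and

$$
\mathrm D(x\|y)=\sum_{i=1}^m x_i\ln\frac{x_i}{y_i}\ \ge 0
$$

for the Kullback-Leibler divergence. Given $x\in\mathcal X_m$, the vector $k$ of letter frequencies is multinomial with parameters $n$ and $x$. A *rule* $Q$ assigns a point $Q(k)\in\mathcal X_m$ to each $k$, and its *cost* is

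$$
C^Q_{m,n}=\sup_{x\in\mathcal X_m}\mathbb E\big[\mathrm D(x\|Q(k))\mid x\big]\ .
$$

Now let $x$ be uniformly distributed on $\mathcal X_m$. The *Bayes error* is

$$
\bar C_{m,n}=\inf_Q\ \mathbb E\,\mathrm D(x\|Q(k))\ .
$$

An average is at most a supremum, so $C^Q_{m,n}\ge\bar C_{m,n}$ for every rule $Q$.

We set $a_i=k_i+1$. Then $1\le a_i<N$ and $\sum_i a_i=N$. The *add-one rule* is $Q^1_i(k)=a_i/N$.

*The posterior of one coordinate:* By Bayes' formula, the density of $x$ given $k$ is proportional to $x_1^{k_1}\cdots x_m^{k_m}$. On the slice $x_i=t$, the other coordinates range over $(1-t)\mathcal X_{m-1}$. This scaling contributes a factor $(1-t)^{m-2}$ to the volume and a factor $(1-t)^{n-k_i}$ to the monomial. Hence the density of $x_i$ given $k$ is proportional to

$$
t^{a_i-1}(1-t)^{N-a_i-1}\ ,\qquad 0<t<1\ . \tag{2}
$$

The case $n=0$ shows that the prior density of $x_i$ is $(m-1)(1-t)^{m-2}$.

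*The reciprocal of one count:* Given $x$, the frequency $k_i$ is binomial. Integrating its generating function, as in [4], we get for $x_i>0$

$$
\mathbb E\Big[\frac1{a_i}\,\Big|\,x\Big]
=\int_0^1\mathbb E[t^{k_i}\mid x]\,dt
=\int_0^1(1-x_i+x_it)^n\,dt
=\frac{1-(1-x_i)^{n+1}}{(n+1)\,x_i}\ . \tag{3}
$$

## 3 The Cost of the Add-one Rule

The following is Theorem 1 of [1]; for the upper bound see also [3, 11]. The proof is the familiar comparison with the $\chi^2$-distance (cf. [7]) and is not new.

**Theorem 1.** $C^{Q^1}_{m,n}=\ln\big(1+\frac{m-1}{n+1}\big)$.

*Proof.* Summing over the letters with $x_i>0$, we obtain from Jensen's inequality and (3)

$$
\sum_i x_i\,\mathbb E\Big[\ln\frac{Nx_i}{a_i}\,\Big|\,x\Big]
\le\ln\sum_i Nx_i^2\,\mathbb E\Big[\frac1{a_i}\,\Big|\,x\Big]
\le\ln\frac N{n+1}\ .
$$

If $x_1=1$, then $a_1=n+1$ and equality holds. ∎

## 4 The Lower Bound on the Bayes Error

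All three terms of (1) come from the function

$$
f(t)=\frac1{2t}-\frac1{12t^2}\ .
$$

It bounds the contribution of a single letter as follows.

**Lemma 1.** *Let $1\le a<N$ be integers, and let $Y$ have a density proportional to $t^{a-1}(1-t)^{N-a-1}$ on $(0,1)$. Then $\mathbb EY=a/N$ and*

$$
\mathbb E\Big[Y\ln\frac{Y}{a/N}\Big]>\frac aN\,\big(f(a)-f(N)\big)\ . \tag{4}
$$

Summing over the letters and averaging over the sample gives the main result.

**Theorem 2.** *For all $m\ge2$, all $n\ge0$, and every rule $Q$,*

$$
C^Q_{m,n}\ \ge\ \bar C_{m,n}\ >\ L_{m,n}\ .
$$

The lemma is proved in subsection 4.1 and the theorem in subsection 4.2.

### 4.1 Proof of Lemma 1

For $s\ge0$, integrating by parts $N-a-1$ times gives

$$
\int_0^1t^{a+s-1}(1-t)^{N-a-1}\,dt=\frac{(N-a-1)!}{\prod_{j=a}^{N-1}(j+s)}\ ,
\qquad\text{so}\qquad
\mathbb EY^s=\prod_{j=a}^{N-1}\frac j{j+s}\ . \tag{5}
$$

The value at $s=1$ is $\mathbb EY=a/N$. The derivative at $s=1$ is $\mathbb E[Y\ln Y]=-\frac aN\sum_{j=a}^{N-1}\frac1{j+1}$. (We may differentiate under the expectation because $t^s\ln t$ is bounded for $0<t<1$ and $s\ge1/2$.) Writing $\ln(N/a)$ as a sum over the same range, we obtain

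$$
\mathbb E\Big[Y\ln\frac{Y}{a/N}\Big]=\frac aN\sum_{j=a}^{N-1}\Big(\ln\frac{j+1}j-\frac1{j+1}\Big)\ . \tag{6}
$$

Thus (4) follows by telescoping once we know that, for $t>0$,

$$
r(t):=\ln\frac{t+1}t-\frac1{t+1}-\big(f(t)-f(t+1)\big)>0\ . \tag{7}
$$

Put $u=1/t$ and $v=1/(t+1)$. Since $u-v=uv$, we have $u^3-v^3=(u-v)^3+3(u-v)^2$. Therefore

$$
r'(t)=-uv+v^2+\frac{u^2-v^2}2-\frac{u^3-v^3}6
=\frac{(u-v)^2}2-\frac{u^3-v^3}6
=-\frac{(u-v)^3}6<0\ . \tag{8}
$$

So $r$ is strictly decreasing. It tends to $0$ as $t\to\infty$, and hence it is positive. ∎

### 4.2 Proof of Theorem 2

Fix $k$. By (2), Lemma 1 applies to each coordinate $x_i$ with $a=a_i$. In particular $\mathbb E[x\mid k]=Q^1(k)$. Since $\mathrm D(x\|Q(k))-\mathrm D(x\|Q^1(k))=\sum_i x_i\ln\big(Q_i^1(k)/Q_i(k)\big)$, every rule $Q$ satisfies

$$
\mathbb E\big[\mathrm D(x\|Q(k))\mid k\big]
=\mathbb E\big[\mathrm D(x\|Q^1(k))\mid k\big]+\mathrm D\big(Q^1(k)\,\|\,Q(k)\big)\ .
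$$

The last term is nonnegative, so the Bayes error is attained by $Q^1$. Summing (4) over the letters and using $\sum_ia_i=N$, we find

$$
\begin{aligned}
\mathbb E\big[\mathrm D(x\|Q^1(k))\mid k\big]
&>\sum_{i=1}^m\frac{a_i}N f(a_i)-f(N)\\
&=\frac{m-1}{2N}+\frac1{12N^2}-\frac1{12N}\sum_{i=1}^m\frac1{a_i}\ .
\end{aligned}\tag{9}
$$

It remains to average $1/a_i$. The right-hand side of (3) is the geometric sum $\frac1{n+1}\sum_{l=0}^n(1-x_i)^l$. Integrating it against the prior density of $x_i$ yields

$$
\mathbb E\,\frac1{a_i}=\frac{m-1}{n+1}\sum_{l=0}^n\int_0^1(1-t)^{l+m-2}\,dt
=\frac{m-1}{n+1}\,(h_{N-1}-h_{m-2})\ .
$$

Taking expectations in (9) therefore gives $\bar C_{m,n}>L_{m,n}$. ∎

## 5 How Much Does the Bound Lose?

The authors of [1] announced an upper bound on $\bar C_{m,n}$ within $O(\ln(n)/n^2)$ of their lower bound, and they conjectured that $O(\ln(n)/n^4)$ can be reached. Our proof discards only the terms $r(j)$, so the true gap is easy to read off.

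**Theorem 3.** *For all $m\ge2$ and $n\ge0$,*

$$
\frac1{180}\cdot\frac{m(m-1)}{N(N-1)}\ <\ \bar C_{m,n}-L_{m,n}\ <\ \frac1{72}\cdot\frac{m(m-1)}{N(N-1)}\ .
$$

*Proof.* Let $p_l$ be the probability that $a_1=l$. Keeping the terms $r(j)$ in section 4 and using the symmetry between the letters, we get the identity

$$
\bar C_{m,n}-L_{m,n}
=\frac mN\,\mathbb E\Big[a_1\sum_{j=a_1}^{N-1}r(j)\Big]
=\frac mN\sum_{j=1}^{N-1}r(j)\sum_{l=1}^j l\,p_l\ . \tag{10}
$$

We have $p_l=0$ for $l>n+1$. For $1\le l\le n+1$, formula (5) gives

$$
p_l=(m-1)\binom n{l-1}\int_0^1t^{l-1}(1-t)^{N-l-1}\,dt
=\frac{(m-1)\,n!\,(N-l-1)!}{(N-1)!\,(n-l+1)!}\ .
$$

Thus $p_1=(m-1)/(N-1)$, and $p_{l+1}/p_l=(n-l+1)/(N-l-1)\le1$ for $l\le n$.

For the lower estimate, keep only the term $j=1$ in (10) and note that $r(1)=\ln2-11/16>1/180$.

For the upper estimate, use $p_l\le p_1$ in (10). By (8), $r(j)=\frac16\int_j^\infty t^{-3}(t+1)^{-3}\,dt$. Since $\sum_{j\le t}j(j+1)/2\le t(t+1)(t+2)/6$, exchanging sum and integral gives

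$$
\sum_{j\ge1}\frac{j(j+1)}2\,r(j)
\le\frac1{36}\int_1^\infty\frac{t+2}{t^2(t+1)^2}\,dt
<\frac1{36}\int_1^\infty\frac{2t+1}{t^2(t+1)^2}\,dt=\frac1{72}\ .
$$

This proves the upper estimate. ∎

For fixed $m$, the Bayes error thus exceeds the lower bound of [1] by a term of exact order $1/n^2$. The logarithm in the announced estimate can be dropped, but no upper bound comes within $O(\ln(n)/n^4)$ of that lower bound.
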